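# Rates of Convergence for Evolutionary Pattern Search from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper analyzes the rate at which evolutionary pattern search algorithms (EPSAs) minimize strongly convex functions with Lipschitz gradients. We consider generational, elitist EPSAs that mutate coordinates by $\pm\Delta$ and halve $\Delta$ when all basic steps fail. Their population size, selection pressure and expected number of mutations are fixed, and the dimension $n$ is large. We also consider coordinate search with random or cyclic polling. From almost every starting point, these algorithms asymptotically spend at most $\exp(O(\sqrt n\log^2(n\kappa)))$ generations per bit of accuracy, where $\kappa$ is the condition number. We construct a single function, with $\kappa$ polynomial in $n$, on which coordinate search spends at least $2^{\sqrt n/6}$ generations per bit, for every initial step length and almost every starting point. Thus the exponent $1/2$ is sharp for coordinate search. A second function forces $2^{n^{1/41}}$ generations per bit for the EPSAs, with any coordinate-wise crossover. These functions lead the algorithm to measure the offset of its own mesh, cancel it, and then follow an exponentially long path.

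## 1 Introduction

We study the use of pattern search to find $x^*\in\mathbf R^n$ with

$$f(x^*)=\min_{x\in\mathbf R^n}f(x),$$

where $f$ is strongly convex and has a Lipschitz gradient. The *condition number* $\kappa$ is the Lipschitz constant divided by the modulus of strong convexity. Pattern search accepts any decrease in $f$, however small, and it converges because its iterates lie on a mesh [16]. Hart [8] used this mechanism to prove stationary point convergence for a class of evolutionary algorithms, the EPSAs. He left their rate of convergence open and proposed strongly convex functions as the class on which it might be determined.

One might expect a cost per bit that is polynomial in $n$ and $\kappa$, at least from a typical starting point. To stay long on one mesh, the algorithm must meet many neighboring points with almost equal values. On a strongly convex function, a random translation of the mesh destroys any given near tie of this kind.

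We show that this expectation is false, and we bound how badly it can fail. The following statements hold almost surely for the algorithms of Section 2.1, for large $n$, every initial step length and almost every starting point.

1. On every function in the class, the asymptotic cost per bit is at most $\exp(O(\sqrt n\log^2(n\kappa)))$ generations (Theorem 1).
2. There is a function with $\kappa\le n^{O(1)}$ on which random and cyclic coordinate search need at least $2^{\sqrt n/6}$ generations per bit (Theorem 2).
3. There is a function with $\kappa\le n^{O(1)}$ on which EPSAs with populations, crossover and binomial or multinomial mutation need at least $2^{n^{1/41}}$ generations per bit (Theorem 2).

For coordinate search and polynomial condition numbers, the worst cost per bit from a typical start is therefore $\exp(n^{1/2+o(1)})$. The hard functions depend only on $n$. They are not adapted to the starting point, the step length or the random choices of the algorithm. Requiring a sufficient decrease makes coordinate search polynomial on the same functions [11], so the two classical acceptance rules differ by a factor $2^{\Omega(\sqrt n)}$ from almost every start.

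Section 2 defines the algorithms and reviews earlier analyses. Section 3 proves the upper bound. Section 4 describes a sequence of convex functions whose successive local minimization creates near ties on an unknown mesh. Section 5 combines this sequence into one objective function, proves the lower bounds, and applies them to stopping rules.

**Notation** Norms are Euclidean unless marked otherwise, and $a_+=\max(a,0)$. A quantity is *polynomial* if it is bounded by a fixed power of $n$. The *basic steps* of length $\Delta$ are the vectors $\pm\Delta e_i$. A *$\Delta$-minimum* of a function is a point at which no such step decreases it. Second derivatives of functions with Lipschitz gradients are understood almost everywhere.

## 2 Background

### 2.1 The Algorithms

Figure 1 gives Hart's EPSA with generational elitist replacement, and with the mutation values and contraction factor used in his experiments. The *incumbent* $x_t$ is the best point found in $t$ generations.

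```
1  Given: a finite population, a best member x_0, and Δ = Δ_0 > 0
2  Repeat t = 1, 2, ...
3     Select two parents for each of N offspring. Given everything before
        it, each selection is the incumbent with probability at least π
4     Give each offspring each coordinate from one of its parents, by any rule
5     Mutate each offspring, using fresh independent random choices
6     If some offspring is strictly better than x_{t-1}, let x_t be a best
        offspring. Otherwise x_t = x_{t-1}
7     Form the new population from x_t and any subset of the offspring
8     If mutation has applied all 2n basic steps to the incumbent since the
        incumbent or Δ last changed, halve Δ
```

Figure 1: **Pseudo Code for the EPSAs**

*Binomial* mutation changes each coordinate independently with probability $\lambda/n$. *Multinomial* mutation changes one uniformly chosen coordinate with probability $\lambda\le1$. Each change, which we count as one mutation, is $+\Delta$ or $-\Delta$ with equal probability. The positive parameters $N,\pi,\lambda$ are fixed, and *throughout the paper $n$ is sufficiently large in terms of them*.

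*Random coordinate search* is the multinomial EPSA with $N=\pi=\lambda=1$. *Cyclic coordinate search* tries one basic step per generation in any fixed cyclic order. It accepts the step if $f$ decreases, and halves $\Delta$ after $2n$ consecutive failures.

*Phase* $k$ consists of the generations with step length $\Delta_k=2^{-k}\Delta_0$. It can end only at a $\Delta_k$-minimum. We measure accuracy by

$$\operatorname{bits}(t)=-\log_2\|x_t-x^*\|.$$

A statement holds *from almost every start* if, for every $\Delta_0$ and every finite set $X$, it holds for the initial population $X+a$ for Lebesgue almost every $a\in\mathbf R^n$. Equivalently, one may fix the population and translate $f$.

A generation of an EPSA *tries* a basic step if both parents of the first offspring are the incumbent and that offspring is mutated by exactly this step. Given the past, each basic step is tried with probability at least $\nu=\Omega(1/n)$. A generation is a *renewal* if all selected parents are the incumbent. Given the past, this has probability at least $\alpha=\pi^{2N}$. For cyclic search, we regard each generation as a renewal with one mutation and put $\alpha=1$.

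**Lemma 1** Suppose that generations $g,\dots,g'$ belong to one phase and that $g$ is a renewal. Then $x_{g-1}$ and all offspring of these generations lie on the mesh $x_{g-1}+\Delta\mathbf Z^n$. They also lie in a box whose $i$th side is at most $\Delta$ times the number of mutations of coordinate $i$ in these generations.

**Proof.** At a renewal all offspring equal $x_{g-1}$ before mutation, and no other old individual survives. Selection and crossover never leave a box, and one mutation lengthens one side by at most $\Delta$. ■

Call $\hat x$ a *hybrid* if each of its coordinates is the corresponding coordinate of some initial individual. There are finitely many hybrids, and each individual of phase $k$ lies on $\hat x+\Delta_k\mathbf Z^n$ for one of them. Since level sets are bounded, every phase ends almost surely. A renewal also occurs almost surely, and after it a single hybrid serves for all individuals in all phases.

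### 2.2 Analyses of Convergence Rates

The theories of Torczon [16] and Hart [8, 9] establish convergence without a rate. Dolan, Lewis and Torczon [4] prove local r-linear convergence of pattern search along the subsequence of unsuccessful iterations. Our results concern the work done between those iterations.

Polynomial bounds are known for direct search with sufficient decrease. They are due to Vicente [17], Dodangeh and Vicente [2], and Konečný and Richtárik [11]; see [6] for a survey. With coordinate directions, the method of [11] is coordinate search with a required decrease proportional to $\Delta^2$. For a suitable constant it uses $O(n^2\kappa)$ evaluations per bit. For continuous mutation, Rappl [14] proves geometric convergence of random search. Morinaga et al. [12] bound the cost per bit of the (1+1) evolution strategy by $O(n\kappa)$ when $n$ is large in terms of $\kappa$.

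Exponentially long descents are familiar on the Boolean cube. Horn, Goldberg and Deb [10] introduced long path problems. Rudolph [15] and Droste, Jansen and Wegener [5] developed versions without short cuts, which we use. Papp [13] gives hard binary quadratics. Such examples can be placed on one particular mesh, but they do not by themselves survive its translation.

Random perturbations can indeed remove long descents, as Etscheid and Röglin [7] and Angel et al. [1] show for local max-cut. Section 3 borrows their strategy of comparing the rank of a sequence of small improvements with the number of such sequences. The idea of Section 4, cancelling an unknown offset by successive approximation, comes from the calibration of analog comparators.

## 3 A Guaranteed Rate of Convergence

In this section we normalize $f$ so that $x^*=0$, $f(0)=0$, the modulus of strong convexity is $1$, and $\nabla f$ is $\kappa$-Lipschitz. The functions $f_k(x)=f(\Delta_kx)/\Delta_k^2$ have the same properties.

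In units of $\Delta_k$, phase $k\ge1$ starts at a $2$-minimum of $f_k$, where $|\partial_if_k|\le\kappa$ for all $i$. Since $\|x\|^2/2\le f_k(x)\le\|\nabla f_k(x)\|^2/2$, all incumbents of the phase satisfy

$$f_k(x)\le n\kappa^2/2,\qquad \|x\|\le\kappa\sqrt n. \tag{1}$$

Let $R=\lceil10n\kappa\rceil$, $r=\lceil\sqrt n\rceil$ and $Z=\{z\in\mathbf Z^n:\|z\|_\infty\le\kappa\sqrt n+1\}$. Then $|Z|\le R^n$, and $\|\nabla f(u+z)\|\le R^2$ for $u\in[0,1)^n$ and $z\in Z$.

The following lemma shows that few meshes contain a long, nearly level path.

**Lemma 2** Fix an integer $q\ge1$. Let $E(\eta)$ be the set of $u\in[0,1)^n$ for which there is a sequence of more than $R^{3r}$ distinct points $z\in Z$ such that consecutive points have $\ell_1$ distance at most $q$ and all values $f(u+z)$ lie in an interval of length $\eta$. Then $E(\eta)$ has measure at most $R^{n+12r^2+rq}\eta^r$.

**Proof.** Divide $[0,1)^n$ into cubes of side $R^{-5r}$. We bound the fraction of each cube $Q$ that lies in $E(\eta)$. Let $\bar u$ be the center of $Q$, and put $g(z)=\nabla f(\bar u+z)$. Strong convexity gives $\|g(z)-g(z')\|\ge1$ for $z\ne z'$.

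For an affine subspace $A$ of dimension $j<r$, let $Z_A$ be the set of $z\in Z$ with $g(z)$ within $1/4$ of $A$. The projections of these gradients onto $A$ are $1/2$-separated and lie in a ball of radius $R^2$. Hence $|Z_A|\le(4R^2+1)^j\le R^{3r}$.

Take a sequence as in the statement, with first point $z_0$. For $j=1,\dots,r$, let $z_j$ be its first point outside $Z_A$, where $A$ is the affine hull of $g(z_0),\dots,g(z_{j-1})$. This point exists, and its predecessor lies in $Z_A$. Given $z_0,\dots,z_{j-1}$, there are thus at most $R^{3r}(2n+1)^q$ possibilities for $z_j$. At most $R^{n+3r^2+rq}$ tuples arise for the cube $Q$.

Fix one tuple and define

$$\Phi(u)=\big(f(u+z_j)-f(u+z_0)\big)_{j=1}^r.$$

Each row of the Jacobian $\Phi'(\bar u)$ has norm at most $2R^2$ and distance at least $1/4$ from the span of the earlier rows. By the Cauchy–Binet formula, some $r$ columns form a matrix with absolute determinant at least $(4\sqrt n)^{-r}$. This matrix has norm at most $2R^2\sqrt n$, so its least singular value is at least $(8nR^2)^{-r}\ge R^{-3r}$.

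On $Q$ we have $\|\Phi'(u)-\Phi'(\bar u)\|\le\kappa nR^{-5r}\le R^{-3r}/2$. If $u,u'\in Q$ differ only in the $r$ chosen coordinates, it follows that

$$\|\Phi(u)-\Phi(u')\|\ge\tfrac12R^{-3r}\|u-u'\|.$$

With the other coordinates fixed, the set where $\|\Phi\|_\infty\le\eta$ therefore has diameter at most $4\sqrt r\,R^{3r}\eta$. So this set occupies a fraction at most $(R^{9r}\eta)^r$ of $Q$. Summing over the tuples completes the proof. ■

**Theorem 1** Let $f$ be strongly convex with a Lipschitz gradient and condition number $\kappa$. For each algorithm of Section 2.1, from almost every start, almost surely

$$\liminf_{t\to\infty}\frac{\operatorname{bits}(t)}t\ge\exp\big(-C\sqrt n\log^2(n\kappa)\big),$$

where $C$ depends only on $N$, $\pi$ and $\lambda$.

**Proof.** Let $\ell=\lceil C_1r\log R\rceil$ and $q=\lceil C_2\ell\rceil$, where $C_1,C_2$ are large constants. Put $\eta=R^{-14r-q}$. The set $E_k(\eta)$ given by Lemma 2 for $f_k$ has measure at most $R^{-n}$.

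Choose $j$, independent of $k$, so large that every dyadic cube of side $2^{-j}$ meeting $E_k(\eta/2)$ lies in $E_k(\eta)$. Call $k$ *exceptional* for a hybrid $\hat x$ if $\hat x/\Delta_k$ modulo $\mathbf Z^n$ lies in such a cube. This depends only on binary digits $k+1,\dots,k+j$ of the coordinates of $\hat x/\Delta_0$. Apply the strong law of large numbers in each residue class of $k$ modulo $j$. From almost every start, the exceptional indices of every hybrid have upper density at most $R^{-n}$.

We discard the phases up to the one containing the first renewal. The wait for the next change of incumbent or halving has conditional mean $O(n\log n)\le R^2$ and an exponential tail. By (1), a phase has at most $R^n$ incumbents. Its length thus has conditional mean at most $R^{n+2}$ and a uniformly bounded conditional second moment.

Now divide a nonexceptional phase into blocks of $R^{3r+3}$ generations, and consider three events:

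- The block begins with a renewal.
- Any $\ell$ consecutive generations of the block contain a renewal and at most $q$ mutations.
- During the block, the phase ends or the incumbent changes $R^{3r}$ times.

Given the past, the first event has probability at least $\alpha$. The second is certain for cyclic search, and otherwise fails with probability at most

$$R^{3r+3}\big[(1-\alpha)^\ell+(eN\lambda\ell/q)^q\big]\le1/R.$$

The third fails with probability at most $1/R$ by Markov's inequality. All three therefore hold with probability at least $\alpha/2$.

When they hold, Lemma 1 shows that consecutive incumbents have $\ell_1$ distance at most $q\Delta_k$. The block then ends the phase or lowers $f_k$ by more than $\eta/2$. By (1) this happens at most $R^2/\eta$ times. Hence a nonexceptional phase has conditional mean length at most $R^{17r+q+6}$.

By the strong law for martingales, the upper limit of the average phase length is almost surely at most $R^{17r+q+6}+R^2$. Finally, (1) gives $\operatorname{bits}(t)\ge k-O(1)$ during phase $k$. ■

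## 4 A Self-Calibrating Sequence of Functions

### 4.1 Description

Let $q$ and $m$ be integers with $1\le q\le m\le\sqrt n$, where $m\to\infty$ with $n$. Put

$$b=(q+1)m,\quad J=6m,\quad K=100q,\quad d=b(2J+3),\quad\gamma=n^{-2}.$$

A vector $w\in\mathbf R^d$ consists of *switches* $\xi_i$ and *registers* $(y_{ij},z_{ij})$, where $1\le i\le b$ and $0\le j\le J$.

Each switch will move between two adjacent mesh values. Under the function $\xi^2+(\xi-c)^2$ these values are tied for exactly one $c$, which depends on the mesh. We locate that $c$ by bisection and record the outcomes in the registers. When all switches are almost tied, an exponentially small perturbation steers them along the following path.

**Lemma 3** ([5, 15]) Let $L=(q+1)2^m-q$. There is a path $\omega_1=0,\omega_2,\dots,\omega_L$ in the cube $\{0,1\}^b$ such that $\omega_i$ and $\omega_j$ have Hamming distance at least $\min(|i-j|,q+1)$.

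**Proof.** Start with one point in dimension $0$ and repeat the following operation $m$ times. Add $q+1$ coordinates and traverse the old path with these equal to $0$. Change them to $1$ one at a time, and traverse the old path backward. A path with $L'$ points becomes one with $2L'+q$ points.

Points in different copies differ in all $q+1$ new coordinates. For a point in a copy and a point on the connecting segment, both the Hamming distance and the path distance are sums of distances to their common junction. The inequality is therefore preserved. ■

**The Estimates** Let $\rho_j=(2/3)^{j-1}$, and define affine functions of $w$ by

$$c_{i0}=0,\qquad c_{i1}=1,\qquad c_{i,j+1}=c_{ij}+\rho_j\Big(\frac12-\frac{y_{ij}-y_{i0}}K\Big)\quad(1\le j\le J).$$

Note that $c_{ij}$ involves only registers with second index less than $j$.

**The Perturbation** Define $h$ on $\{0,1\}^b$ by $h(\omega_l)=L-l$, with $h=L$ off the path. Fix a smooth $\psi:\mathbf R\to[0,1]$ that is $0$ on $[-0.1,0.1]$ and $1$ outside $(-0.4,0.4)$. With $\zeta_i=\xi_i-c_{i,J+1}/2$, put

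$$H(w)=4^{-m}\,h\big(\mathbf 1_{\zeta_1>0},\dots,\mathbf 1_{\zeta_b>0}\big)\prod_{i=1}^b\psi(\zeta_i).$$

This function is smooth and nonnegative. Its value, gradient and Hessian are $O(4^{-m}b^2L)$, so each has norm at most $1/2$.

**The Functions** Define

$$A_j=\|w\|^2+M\sum_i\sum_{l<j}(z_{il}-qy_{il})^2,$$

$$\begin{aligned}B_j=A_j+\sum_i\Big[&(\xi_i-c_{ij})^2+(y_{ij}-6K)^2+(z_{ij}-6qK)^2\\&+M\big(y_{ij}-K(\xi_i+1)\big)_+^2+M\big(z_{ij}-qK(\xi_i+1)\big)_+^2\Big].\end{aligned}$$

We call the last two terms the *walls*. Let $T=2J+3$, and let $V_0,\dots,V_{T-1}$ be the sequence $A_0,B_0,\dots,A_J,B_J,A_{J+1}$. The last function is

$$V_T=A_{J+1}+\sum_i(\xi_i-c_{i,J+1})^2+H.$$

Let $\Omega=\{w:\|w\|_\infty\le4qK\}$. Choose a polynomial $M$ so that, in each $V_s$, the terms without the factor $M$ sum to less than $M\gamma^2$ on $\Omega$.

**The Mesh** Consider a mesh $u+\delta\mathbf Z^d$ with $0.9\le\delta\le1$. It is *generic* if the following hold for all $i,j$.

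1. The switch $\xi_i$ has a unique mesh value $p_i$ nearest to $0$.
2. For $\xi\in\{p_i,p_i+\delta\}$, the mesh values of $y_{ij}$ are at least $\gamma$ from $K(\xi+1)$, and those of $z_{ij}$ are at least $\gamma$ from $qK(\xi+1)$.
3. At mesh points, $2(z_{ij}-qy_{ij})$ is at least $\gamma$ from $\delta\mathbf Z$.

### 4.2 Analysis of Descents

A *descent* is a sequence of basic steps of length $\delta$, each of which decreases a given function. It is *maximal* if it ends at a $\delta$-minimum. A *jump* is a move on the mesh of $\ell_1$ length at most $q\delta$.

**Proposition 1** Start anywhere on a generic mesh, and perform arbitrary maximal descents of $V_0,\dots,V_{T-1}$ in succession.

(a) Each descent after the first has at most $m^5$ steps.

(b) From the resulting point, every sequence of jumps that decrease $V_T$ needs at least $2^m$ jumps to reach a $\delta$-minimum of $V_T$.

From the end of the first descent on, all points visited satisfy $\|w\|_\infty\le3qK$.

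**Proof.** The description below keeps $\|w\|_\infty\le3qK$, so all comparisons after the first descent take place in $\Omega$.

Call $z_{ij}-qy_{ij}$ the *residual* of a register. Its possible values form a coset of $\delta\mathbf Z$. By the third mesh condition, distinct values $a,a'$ satisfy

$$|a^2-a'^2|=|a-a'|\,|a+a'|\ge\delta\gamma\ge\gamma^2. \tag{2}$$

A register is *locked* if its residual has the least possible absolute value. Moving a register without changing its residual takes at least $q+1$ basic steps. By (2) and the choice of $M$, no decreasing step moves a locked register whose residual occurs in the current function. When all registers are locked, the same holds for jumps that decrease $V_T$.

Put $c_i^*=2p_i+\delta$, so that $0<c_i^*<2\delta$. The function $\xi^2+(\xi-c)^2$ changes by

$$\begin{array}{ll}2\delta(c_i^*-c)&\text{from }p_i\text{ to }p_i+\delta,\\ 2\delta(2\delta+c-c_i^*)&\text{from }p_i\text{ to }p_i-\delta,\\ 2\delta(2\delta-c+c_i^*)&\text{from }p_i+\delta\text{ to }p_i+2\delta.\end{array}\tag{3}$$

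We prove by induction that the following hold for every $i$ after the descent of $A_j$:

- $\xi_i=p_i$.
- The registers with index $l<j$ are locked, and the others have both coordinates in $[-\delta/2,\delta/2]$.
- If $j\ge1$, then $|y_{i0}-K(p_i+1)|\le2q$ and $|c_{ij}-c_i^*|\le\rho_j$.

This is clear for $A_0=\|w\|^2$. The functions $A_j$ and $B_j$ separate over $i$, so we fix $i$.

*The descent of $B_j$.* Only $\xi_i$, $y_{ij}$ and $z_{ij}$ can move. Thus $c_{ij}$ is constant, and $|c_{ij}-c_i^*|<2\delta$. Initially both walls vanish. While they vanish, (3) shows that no decreasing step takes $\xi_i$ out of $\{p_i,p_i+\delta\}$. Any other step that makes a wall positive raises it to at least $M\gamma^2$, and so is not decreasing. Hence the walls vanish throughout the descent.

It follows from (3) that the switch moves once, to $p_i+\delta$, if $c_{ij}>c_i^*$. Otherwise it never moves. Let $\xi$ be its final value, and put $Y=K(\xi+1)\le2.5K$.

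The functions $y^2+(y-6K)^2$ and $z^2+(z-6qK)^2$ decrease up to $3K$ and $3qK$, respectively. So $y_{ij}$ and $z_{ij}$ only increase, and they stop in $(Y-\delta,Y)$ and $(qY-\delta,qY)$. Over all $i$ this takes $O(bqK)=O(m^4)$ steps.

*The descent of $A_{j+1}$.* The switch returns to $p_i$ in at most one step. The residual of register $j$ starts in $(-\delta,q\delta)$. By (2), a step of this register is decreasing exactly when it reduces the absolute value of the residual. The register therefore locks after at most $2q-1$ steps, and then $|y_{ij}-Y|\le2q$. No other register moves.

*The new estimate.* For $j=0$ the switch did not move, because $c_{i0}=0<c_i^*$. This gives the bound on $y_{i0}$, and $|c_{i1}-c_i^*|\le1$ is immediate.

For $j\ge1$, the quantity $(y_{ij}-y_{i0})/K$ is within $0.04$ of $\delta$ if $c_{ij}>c_i^*$, and within $0.04$ of $0$ otherwise. So $c_{i,j+1}-c_{ij}$ is negative in the first case and positive in the second, with magnitude between $\rho_j/3$ and $2\rho_j/3$. Thus $|c_{i,j+1}-c_i^*|\le\rho_{j+1}$. This completes the induction and proves (a).

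*The function $V_T$.* All registers are now locked, and

$$|c_{i,J+1}-c_i^*|\le(2/3)^{6m}\le11^{-m}.$$

Identify $\prod_i\{p_i,p_i+\delta\}$ with $\{0,1\}^b$, so that the switches are at $\omega_1$. On this cube each $\zeta_i$ is within $11^{-m}$ of $\pm\delta/2$, and hence $H=4^{-m}h$.

By (3), $V_T-H$ varies by at most $2b\,11^{-m}<4^{-m}$ on the cube, and it is larger by at least $3$ at all other mesh positions of the switches. A decreasing jump therefore stays in the cube and cannot increase $h$. From $\omega_l$ it must go to a later point of the path, which by Lemma 3 is at most $q$ places ahead. For $l<L$ the basic step to $\omega_{l+1}$ is decreasing. Reaching a $\delta$-minimum thus takes at least $(L-1)/q\ge2^m$ jumps. ■

## 5 A Hard Objective Function

### 5.1 Description

We now make the algorithm perform the descents of Proposition 1. One additional coordinate $\tau$ acts as a clock that selects the current $V_s$. Another coordinate $v_1$ sets the scale when it is positive and resets the construction when it is negative.

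We use two settings of the parameters:

| Setting | $m$ | $q$ | $W$ | $U$ | $t_1$ |
|---|---|---|---|---|---|
| I (coordinate search) | $\lfloor\sqrt n/5\rfloor$ | $1$ | $n^2$ | $n^2$ | $n^2$ |
| II (EPSAs) | $\lfloor n^{1/40}\rfloor$ | $m$ | $nm$ | $m^2$ | $m\lceil n^{3/2}\rceil$ |

Here $W$ is the length of a window of generations, $U$ will bound the number of steps that a coordinate moves in a window, and $t_1$ is a settling time. In both settings $d\le n-2$. Put

$$U_1=U\lceil t_1/W\rceil,\qquad S=m^5+d(U_1+2),\qquad D=4U(S+1),$$

$$\tau^*=(T+\tfrac12)D,\qquad G=t_1+8TDW.$$

All of these are polynomial, and $G<2^m$.

**Truncation** For $1\le s\le T$, the function $V_s-\|w\|^2$ is a weighted sum of squares of affine functions or of their positive parts, with $H$ added if $s=T$. Continue each square linearly beyond a polynomial threshold that is not reached on $\Omega$. The resulting function is nonnegative, its gradient and Hessian are polynomially bounded, and its Hessian is at least $-I/2$.

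Multiply this function by a smooth radial cutoff that is $1$ for $\|w\|\le R_0$ and $0$ for $\|w\|\ge2R_0$. The derivatives of the cutoff contribute at most $n^{O(1)}/R_0$ to the Hessian. For a large polynomial $R_0$ we obtain $P_s\ge0$ with

$$V_s=\|w\|^2+P_s\ \text{ on }\Omega,\qquad \nabla^2P_s\succeq-I\ \text{ on }\mathbf R^d.$$

**The Clock** Let $\phi_s:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[sD+\gamma,(s+1)D-\gamma]$ and zero outside $(sD,(s+1)D)$, with polynomially bounded first and second derivatives. Put

$$P(\tau,w)=\sum_{s=1}^T\phi_s(\tau)P_s(w),\qquad \Pi(\sigma,\tau,w)=\begin{cases}\sigma^2P(\tau/\sigma,w/\sigma),&\sigma>0,\\0,&\sigma\le0.\end{cases}$$

The support of $P$ has polynomial radius, so $\Pi$ vanishes near every nonzero point with $\sigma=0$. Differentiation shows that $\nabla\Pi$ is Lipschitz and that, for a polynomial $\Gamma\ge1$,

$$P\le\Gamma,\qquad\|\nabla\Pi\|\le\Gamma|\sigma|,\qquad\|\nabla^2\Pi\|\le\Gamma,\qquad\nabla_w^2\Pi\succeq-I.$$

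**The Objective** Write $x=(v,\tau,w)$ with $v\in\mathbf R^{n-d-1}$, and let $\sigma=4v_1$. Define

$$f(x)=\Lambda_2\|v\|^2+F(x),\qquad F(x)=\Lambda_1(\tau-\tau^*\sigma)^2+\|w\|^2+\Pi(\sigma,\tau,w). \tag{4}$$

First $\Lambda_1$ and then $\Lambda_2$ is chosen as a sufficiently large power of $n$. Each requirement below only asks that one of them exceed a polynomial quantity chosen before it. The function $F$ is nonnegative, and $f$ is positively homogeneous of degree two with minimizer $0$.

**Lemma 4** The function $f$ is strongly convex and has a Lipschitz gradient, with polynomial condition number. At any $\Delta$-minimum of $f$,

$$\|v\|_\infty\le0.51\Delta,\qquad|\tau-\tau^*\sigma|\le\Delta.$$

If moreover $v_1<0$, then $\|w\|_\infty\le\Delta/2$.

**Proof.** The Hessian is polynomially bounded. In a direction $(\dot v,\dot\tau,\dot w)$, let $a^2=16\dot v_1^2+\dot\tau^2$. The second derivative of $\Pi$ is at least $-\|\dot w\|^2-2\Gamma a\|\dot w\|-\Gamma a^2$. That of $f$ is therefore at least

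$$2\Lambda_2\|\dot v\|^2+2\Lambda_1(\dot\tau-4\tau^*\dot v_1)^2+\tfrac12\|\dot w\|^2-3\Gamma^2a^2.$$

Since $\dot\tau^2\le2(\dot\tau-4\tau^*\dot v_1)^2+32(\tau^*\dot v_1)^2$, large $\Lambda_1$ and $\Lambda_2$ give strong convexity with modulus $1/2$.

At a $\Delta$-minimum, the steps in $\tau$ give $\Lambda_1(2|\tau-\tau^*\sigma|-\Delta)\le\Gamma|\sigma|$. Hence

$$|\tau-\tau^*\sigma|\le(\Delta+|v_1|)/2.$$

A step of $v_1$ toward $0$ then changes $F$ by at most $\Delta(\Delta+|v_1|)$ times a polynomial that does not involve $\Lambda_2$. It lowers $\Lambda_2\|v\|^2$ by $\Lambda_2\Delta(2|v_1|-\Delta)$. Thus $2|v_1|-\Delta\le(\Delta+|v_1|)/100$, which gives the bounds on $v_1$ and $\tau$. Each other $v_i$ occurs only through its square. The same is true of each coordinate of $w$ when $v_1<0$. ■

### 5.2 Long Phases

Consider a phase $k\ge1$ with step length $\Delta$ and first incumbent $x=(v,\tau,w)$. We call the phase *good* if the following hold.

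1. We have $v_1\equiv(\theta-1)\Delta\pmod{2\Delta}$ for some $\theta\in[1/4,5/18]$.
2. The point $\bar v$ of $v+\Delta\mathbf Z^{n-d-1}$ nearest to $0$ satisfies $\|\bar v\|_\infty\le(1/2-\gamma)\Delta$.
3. When $\tau$ and $w$ are measured in units of $4\theta\Delta$, the mesh of $w$ is generic, and the mesh values of $\tau$ are at least $\gamma$ from each of $D,2D,\dots,(T+1)D$ and $\tau^*+\delta/2$.

Here $\delta=1/(4\theta)\in[0.9,1]$ is the step length in these *scaled* units. Note that $\bar v_1=\theta\Delta$.

Goodness depends only on $x/(2\Delta)$ modulo $\mathbf Z^n$. For a uniform point of the torus, the first condition has probability $1/72$. Given $\theta$, each of the $O(n)$ remaining scalar conditions fails with probability $O(\gamma)$. The good set therefore has measure at least $1/100$.

A good phase starts at a $2\Delta$-minimum. By Lemma 4, its first incumbent satisfies

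$$v_1=(\theta-1)\Delta<0,\quad\|v\|_\infty\le1.02\Delta,\quad-4\tau^*\Delta\le\tau\le0,\quad\|w\|_\infty\le\Delta. \tag{5}$$

Call $\tau$ and the coordinates of $w$ *active*, and number the generations of the phase from $1$. A good phase is *regular* if its incumbents lie on $x+\Delta\mathbf Z^n$ and satisfy the following for as long as the phase lasts.

- **(R1)** $v=\bar v$ from generation $t_1$ on.
- **(R2)** Up to generation $G$, no active coordinate changes by more than $U\Delta$ within $W$ generations.
- **(R3)** One generation changes the active coordinates by an $\ell_1$ distance of at most $\Delta$ up to generation $G$, and at most $q\Delta$ up to generation $2^m$.
- **(R4)** For each active basic step, any $W$ consecutive generations among $t_1+1,\dots,G$ include one in which that step is taken or would not decrease $f$.

**Lemma 5** A regular good phase lasts at least $2^m$ generations.

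**Proof.** We use scaled units for $\tau$ and $w$. By Lemma 4, the phase can end only when $v_1=\bar v_1$ and $|\tau-\tau^*|\le1$. By (5) and (R2), up to generation $t_1$ we have

$$-4\tau^*-U_1\le\tau\le U_1\le D/4,\qquad\|w\|_\infty\le(U_1+1)\delta.$$

So the phase continues beyond $t_1$. After that, by (R1), the objective is

$$\Lambda_1(\tau-\tau^*)^2+\|w\|^2+P(\tau,w),$$

up to a positive factor and an additive constant. At mesh points, the last two terms sum to $V_0(w)$ when $\tau<D$. They sum to $V_s(w)$ when $sD<\tau<(s+1)D$ and $w\in\Omega$. We call these ranges of $\tau$ *stages* $0,1,\dots,T$.

A step in $\tau$ changes the first term by at least $2\delta\gamma\Lambda_1>\Gamma$ in absolute value. It is therefore decreasing exactly when it brings $\tau$ closer to $\tau^*$. By (R3) and (R4), $\tau$ moves monotonically to the mesh value nearest $\tau^*$, taking at least one step in every $W$ generations. Fewer than $8TD$ steps are needed, so it arrives by generation $G$ unless the phase has already ended in stage $T$.

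Until then, $\tau$ and $w$ never change together. The moves of $w$ in stage $s$ thus form a descent of $V_s$. We claim that this descent is maximal for every $s<T$.

By the bound on $w$ for $s=0$, and by induction and Proposition 1 for $s>0$, the descent has at most $S$ steps. The clock must travel at least $D/2$ during the stage. By (R2), the stage contains at least $S+1$ disjoint windows of $W$ generations. In one of these windows $w$ does not move, and (R4) shows that $w$ is then a $\delta$-minimum of $V_s$. This proves the claim.

Proposition 1(b) now applies in stage $T$. After the clock has arrived, any change of $\tau$ raises the first term by at least $2\delta\gamma\Lambda_1$. For large $\Lambda_1$ this exceeds the maximum of $\|w\|^2+P$ over $w\in\Omega$, so $\tau$ stays fixed. By (R3), every move of $w$ in stage $T$ up to generation $2^m$ is therefore a jump that decreases $V_T$. The phase can end only at a $\delta$-minimum of $V_T$, and reaching one takes at least $2^m$ such jumps. ■

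The following lemma shows that populations, crossover and multiple mutations do not disrupt the construction.

**Lemma 6** Use Setting I for random or cyclic coordinate search, or Setting II for an EPSA. Given the history before a good phase, the phase is regular with probability at least $\alpha/2$.

**Proof.** The first generation is a renewal with probability at least $\alpha$. We assume that it is, and show that the remaining requirements fail with probability $o(1)$.

All individuals of the phase lie on one mesh, and those of generation $g$ are within $g\Delta$ of $x$ in each coordinate. By (5), we can choose $\Lambda_2$ so that

$$0\le F\le\gamma\Lambda_2\Delta^2 \tag{6}$$

within $\ell_\infty$ distance $(t_1+1)\Delta$ of $x$.

By the second condition for goodness, a step of $v_i$ toward $\bar v_i$ lowers $\Lambda_2\|v\|^2$ by at least $2\gamma\Lambda_2\Delta^2$. Up to generation $t_1$, (6) shows that such a step lowers $f$ by at least half as much as it lowers $\Lambda_2\|v\|^2$, and that a step away from $\bar v_i$ raises $f$. If the incumbent has $v=\bar v$ at some generation up to $t_1$, then it is better than every mesh point with $v\ne\bar v$, and (R1) follows.

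*Setting I.* Conditions (R2) and (R3) are automatic. Consider the event that every basic step is tried in any $W$ consecutive generations up to $G$. This is certain for cyclic search, and it fails with probability at most $2nGe^{-n/2}$ for random search. It implies (R4). It also implies (R1), since by (5) each $v_i$ starts at most one step from $\bar v_i$.

*Setting II, condition (R1).* We use a multiplicative drift argument [3]. Let $\Psi=f-\Lambda_2\|\bar v\|^2$ at the incumbent while $v\ne\bar v$, and let $\Psi=0$ afterward. By (5) and (6), $\Psi\le2n\Lambda_2\Delta^2$. So each $v_i$ stays within $2\sqrt n$ steps of $\bar v_i$. By convexity, one step toward $\bar v_i$ removes at least a fraction $1/(2\sqrt n)$ of $v_i^2-\bar v_i^2$.

While $v\ne\bar v$, (6) gives $\Lambda_2(\|v\|^2-\|\bar v\|^2)\ge2\Psi/3$. The decreases in $f$ offered by these steps thus sum to at least $\Psi/(6\sqrt n)$. In particular, the phase cannot end at such a point. The steps are tried on disjoint events of probability at least $\nu$, so each generation multiplies the expectation of $\Psi$ by at most $1-\nu/(6\sqrt n)$. Since $\Psi\ge2\gamma\Lambda_2\Delta^2$ while $v\ne\bar v$, (R1) fails with probability at most

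$$\frac n\gamma\exp\Big(-\frac{\nu(t_1-1)}{6\sqrt n}\Big)=n^3e^{-\Omega(m)}=o(1).$$

*Setting II, conditions (R2)–(R4).* Here $d=O(m^3)$, $S=O(m^5\sqrt n)$, $D=O(m^7\sqrt n)$ and $G=O(m^9n^{3/2})$. Let $\ell=m^2$. The expected number of active mutations in $\ell$ generations is $\epsilon=O(m^5/n)$, and the probability of at least $j$ of them is at most $\epsilon^j$. Union bounds give the following estimates.

| Event | Probability of failure at most |
|---|---|
| Up to $2^m$, any $\ell$ consecutive generations contain a renewal | $2^m(1-\alpha)^\ell$ |
| Up to $2^m$, any $\ell$ consecutive generations contain at most $q$ active mutations | $2^m\epsilon^{m+1}$ |
| Up to $G$, any $\ell$ consecutive generations contain at most one active mutation | $G\epsilon^2=O(m^{19}/\sqrt n)$ |
| Up to $G$, no coordinate is mutated more than $U$ times in $W+\ell$ consecutive generations | $nG\,(O(1/m))^{m^2}$ |
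| Up to $G$, every basic step is tried in any $W$ consecutive generations | $2nGe^{-\nu W}$ |

Each bound is $o(1)$. Suppose that all five events occur and that (R1) holds. Lemma 1, applied from the latest renewal at or before the start of the period concerned, gives (R2) and (R3).

For (R4), suppose that a generation among $t_1+1,\dots,G$ tries a decreasing active step. Then the incumbent changes, but $v$ does not. This step is the only active mutation since the latest renewal. By Lemma 1 there are only two possible values for the active part of the new incumbent: that of the old incumbent and that of the trial point. Hence the step is taken. ■

### 5.3 Convergence Analysis

**Theorem 2** For all large $n$, each setting of (4) defines a strongly convex function with a Lipschitz gradient and condition number at most $n^C$, where $C$ is an absolute constant. From almost every start, the following hold almost surely.

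(a) In Setting I, random and cyclic coordinate search satisfy

$$\limsup_{t\to\infty}\frac{\operatorname{bits}(t)}t\le2^{-\sqrt n/6}.$$

(b) In Setting II, if $n$ is large in terms of $N$, $\pi$ and $\lambda$, every EPSA of Section 2.1 satisfies

$$\limsup_{t\to\infty}\frac{\operatorname{bits}(t)}t\le2^{-n^{1/41}}.$$

**Proof.** The properties of $f$ are given by Lemma 4. After the first renewal, phase $k$ starts on $\hat x+\Delta_{k-1}\mathbf Z^n$ for a fixed hybrid $\hat x$. The phase is good exactly when $2^{k-1}\hat x/\Delta_0$ modulo $\mathbf Z^n$ lies in the good set.

The doubling map of the torus is ergodic. By Birkhoff's theorem, from almost every start the orbit of every hybrid visits the good set with a limiting frequency of at least $1/100$. Lemmas 5 and 6 and the strong law for martingales now show that phases of length at least $2^m$ have lower density at least $\alpha/200$. If generation $t$ belongs to phase $k$, then as $k\to\infty$,

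$$t\ge(\alpha/200-o(1))\,k\,2^m.$$

Since the good phases have a positive limiting frequency, the next good phase has index $k'=k+o(k)$. The values $f(x_t)$ do not increase, so (5) gives $f(x_t)\ge\Lambda_2(0.7\Delta_{k'})^2$. As $f(x)\le n^{O(1)}\|x\|^2$, we obtain $\operatorname{bits}(t)\le k+o(k)$. Thus

$$\limsup_{t\to\infty}\frac{\operatorname{bits}(t)}t\le\frac{200}\alpha\,2^{-m}.$$

Substituting the two values of $m$ proves (a) and (b). ■

### 5.4 Stopping Rules

The stopping rule in [8] is essentially a threshold on the step length. The following corollary shows that the delay is not confined to high accuracy.

**Corollary 1** In either case of Theorem 2, let the initial population be $X+a$, where $X\subset\Delta_0\mathbf Z^n$ and $a$ is uniform on an axis-parallel cube of side $\Delta_0$. For each $k\ge1$, with probability at least $\alpha/200$, phase $k$ lasts at least $2^m$ generations and all of its incumbents are at least $\Delta_k/4$ from the minimizer.

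**Proof.** The first incumbent of the phase, divided by $2\Delta_k$, is uniform modulo $\mathbf Z^n$. The phase is therefore good with probability at least $1/100$, and Lemmas 5 and 6 apply. Every point of the mesh of a good phase has $|v_1|\ge\Delta_k/4$. ■

In particular, under these assumptions a rule that waits for just two halvings of the step length takes at least $\alpha2^m/200$ generations in expectation.

## 6 Conclusions

The EPSAs considered here converge geometrically on strongly convex functions from almost every start, but their cost per bit has no bound polynomial in the dimension and the condition number. A random start, a random polling order and coordinate-wise crossover do not remove this obstacle. For random and cyclic coordinate search on functions with polynomial condition number, the worst cost per bit is $\exp(n^{1/2+o(1)})$.

Several questions remain open. For general EPSAs our exponents $1/41$ and $1/2$ do not match. The loss comes mainly from making simultaneous mutations of active coordinates rare during the calibration. The hard functions have Lipschitz gradients but are not twice differentiable everywhere, so the lower bounds do not settle the case of quadratics. Finally, the construction uses the coordinate basis, a nonincreasing step length, and acceptance of improvements as they are found. It does not cover rotated bases, step expansions or complete polling.

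## References

[1] O. Angel, S. Bubeck, Y. Peres, and F. Wei, *Local max-cut in smoothed polynomial time*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[2] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Mathematical Programming, 155 (2016), pp. 307–332.

[3] B. Doerr, D. Johannsen, and C. Winzen, *Multiplicative drift analysis*, Algorithmica, 64 (2012), pp. 673–697.

[4] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM J. Optimization, 14 (2003), pp. 567–583.

[5] S. Droste, T. Jansen, and I. Wegener, *On the optimization of unimodal functions with the (1+1) evolutionary algorithm*, in Parallel Problem Solving from Nature V, LNCS 1498, Springer, 1998.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

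[7] M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Transactions on Algorithms, 13 (2017).

[8] W. E. Hart, *Evolutionary pattern search algorithms*, Sandia National Laboratories, September 1995.

[9] W. E. Hart, *A convergence analysis of unconstrained and bound constrained evolutionary pattern search*, Evolutionary Computation, 9 (2001), pp. 1–23.

[10] J. Horn, D. E. Goldberg, and K. Deb, *Long path problems*, in Parallel Problem Solving from Nature III, LNCS 866, Springer, 1994, pp. 149–158.

[11] J. Konečný and P. Richtárik, *Simple complexity analysis of simplified direct search*, arXiv:1410.0390.

[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto, *Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions*, arXiv:2209.12467.

[13] D. Papp, *On the complexity of local search in unconstrained quadratic binary optimization*, arXiv:math/0701184.

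[14] G. Rappl, *On linear convergence of a class of random search algorithms*, Zeitschrift f. angew. Math. Mech., 69 (1989), pp. 37–45.

[15] G. Rudolph, *How mutation and selection solve long path problems in polynomial expected time*, Evolutionary Computation, 4 (1996), pp. 195–205.

[16] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optimization, 7 (1997), pp. 1–25.

[17] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Computational Optimization, 1 (2013), pp. 143–153.
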